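# A SHORT PROOF OF ADAPTIVE MAXIMIN LEARNING WITH INTERMITTENT OPPONENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner plays an unknown $m\times n$ zero-sum game for $T$ rounds against an adaptive opponent. It sees each reward, but sees the opponent's action only with an unknown probability $q$. Anonymous (2026) proves that one policy satisfies three regret bounds against the pure maximin value: a worst-case bound $O(\sqrt{mT\log(mnT)})$, a logarithmic bound proportional to $1/q$, and a logarithmic bound independent of $q$ at a strict pure saddle. We give a short, self-contained proof of the full theorem, with smaller constants. Our policy tosses a fair coin between an optimistic leader and a challenger, and multiplies the reward by the sign of the coin. This one bounded statistic both trains the choice of challenger and decides when a row should be withheld from play. The only external result needed beyond elementary inequalities is Hoeffding's lemma.

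## 1 INTRODUCTION

A player who knows the payoff matrix of a game can secure its largest row minimum by repeating a single action. A player who must learn the matrix from noisy rewards will sometimes fall below this level. How large must the total shortfall be? Adversarial bandit algorithms keep it to order $\sqrt T$ (Auer et al., 2002b), as do optimistic algorithms that observe the opponent (O'Donoghue et al., 2021). With observed actions, Zhang (2026) obtains instance-dependent $O(\log^2T)$ regret against the Nash value, which is a stronger benchmark.

Ito et al. (2026) call the shortfall *pure-strategy maximin regret* and prove two incomparable logarithmic bounds for it, using two different algorithms. One needs only rewards but assumes a strict pure saddle. The other covers every matrix but needs the opponent's actions. Theorem 1 of Anonymous (2026) obtains both bounds with one policy, even when actions are revealed at an unknown rate. Its proof is the only one we know. Much of its length comes from a multiscale analysis of lower bounds on column payoffs and from the stability analysis of a three-term regularizer.

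We prove the same theorem without either component, by constructing a simpler policy. Each round compares a *leader* with a *challenger* through a fair coin. The signed reward lies in $[-1,1]$, and its mean is half their payoff difference. We suspend a row when some column shows both that its payoff is low and that it loses to the leaders it has faced. Losses from challengers can then be charged directly to losses from leaders, which optimism controls. The same signed reward is ordinary bandit feedback, so a plain logarithmic barrier suffices for choosing challengers.

Several ideas come from Anonymous (2026). We keep its optimistic leader with half the play probability, its replacement of excluded rows by the leader, and its leader records indexed by an excluded row. We also follow it in measuring rewards relative to the leader and in bounding the learner's cost by plays of rows other than the comparator. Our suspension test is related to the dominance filter that it adds for $2\times2$ games (its Eq. (D.13)), but compares a row with the changing leader. Signing the reward is the action-centering device of Greenewald et al. (2017). The confidence argument is that of UCB (Auer et al., 2002a). Logarithmic barriers with coordinatewise rates appear in Wei & Luo (2018) and Ito (2021). The last step at a strict saddle is the self-bounding argument of Ito et al. (2026), which builds on Zimmert & Seldin (2021).

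## 2 MODEL AND SIMULTANEOUS GUARANTEE

Let $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$. Logarithms are natural. Fix integers $m,n\ge2$ and $T\ge1$, and an unknown matrix $A\in[-1,1]^{m\times n}$. Its pure maximin value is $v=\max_i\min_jA_{ij}$, and any maximizing row is a *maximin row*.

Let $\mathcal F_{t-1}$ be the whole history before round $t$, including hidden columns and the learner's random draws. In round $t$, the learner announces a distribution $p_t$ on $[m]$. The opponent picks $J_t\in[n]$ knowing the history and $p_t$. The learner then draws $I_t\sim p_t$ and receives $r_t\in[-1,1]$, where
$$\mathbb E[r_t\mid\mathcal F_{t-1},J_t,I_t]=A_{I_tJ_t}.$$
It also sees an indicator $B_t\sim\mathrm{Bernoulli}(q)$, independent of the history, actions and reward, and it sees $J_t$ if $B_t=1$. The probability $q\in[0,1]$ is unknown. The regret is
$$R_T=\mathbb E\sum_{t=1}^T(v-A_{I_tJ_t}).$$

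A pair $(i_*,j_*)$ is a *strict pure saddle* if $A_{ij_*}<A_{i_*j_*}<A_{i_*j}$ for all $i\ne i_*$ and $j\ne j_*$. In that case $A_{i_*j_*}=v$, and we put $\alpha_i=v-A_{ij_*}$ and $\beta=\min_{j\ne j_*}(A_{i_*j}-v)$. With $\Delta_{ij}=v-A_{ij}$, the two gap parameters are
$$C_c=\sum_{(i,j):\,\Delta_{ij}>0}\frac1{\Delta_{ij}},\qquad C_s=\frac1\beta\sum_{i\ne i_*}\frac1{\alpha_i}.$$

**Theorem 1** (Simultaneous adaptation)**.** *Let $L=\log(192m^2(n+1)(T+1)^5)$. The policy of Section 3 receives only $m,n,T$ and satisfies all of the following:*
$$\begin{aligned}
R_T&\le18\sqrt{mTL}&&\text{for every }A\text{ and }q,\\
R_T&\le82\,LC_c/q&&\text{for every }A\text{ and }q>0,\\
R_T&\le462\,LC_s&&\text{for every }A\text{ with a strict pure saddle and every }q.
\end{aligned}$$
*When $C_c=0$, any policy has $R_T\le0$.*

The last assertion is immediate, because no entry is then below $v$. The model and the logarithm are those of Anonymous (2026, Theorem 1), so this statement implies that theorem in full. Table 1 compares the proofs.

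| Component | Anonymous (2026) | This paper |
|---|---|---|
| Excluding a row | Count of low entries, and a column bound maximized over dyadic blocks | One entry bound and one comparison bound |
| Revealed-entry analysis | Saturation thresholds, geometric bands, and a block inside each band | Challenger losses charged to leader losses |
| Internal learner | Three-term regularizer, stability–penalty matching, uniform mixing | Logarithmic barrier weighted by counts |
| Worst case and saddle | Separate analyses, with two cases at a saddle | One inequality for both |
| Constants | $200,\ 33001,\ 160000$ | $18,\ 82,\ 462$ |

Table 1: Ingredients of the two proofs. Constants are listed in the order of Theorem 1.

## 3 THE POLICY

A *record* is a list of observations in $[-1,1]$. The *bound* of a record $x_1,\dots,x_k$ is
$$\frac1k\sum_{l=1}^kx_l+\sqrt{\frac{2L}k},$$
and the bound of an empty record is $+\infty$. The policy keeps entry records with bounds $U_{ij}$, comparison records with bounds $D_{ij}$, and leader records with bounds $P_{ih}$. Here $i\in[m]$, $j\in[n]$ and $h\in\{0,1,\dots,m\}$. Their contents are specified below. In round $t$, these symbols denote the bounds computed from earlier rounds.

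**Choosing the action.** Breaking ties by a fixed rule, define the leader $b_t$ and the level $w_t$ by
$$M_i=\min\Big\{\min_jU_{ij},\ \min_hP_{ih}\Big\},\qquad b_t\in\arg\max_iM_i,\qquad w_t=M_{b_t}.\tag{1}$$
The set of *suspended* rows is
$$S_t=\{i:\ U_{ij}<w_t\text{ and }D_{ij}<0\text{ for some }j\}.\tag{2}$$
The leader is never suspended, since $U_{b_tj}\ge w_t$ for all $j$. Put $f_t(i)=b_t$ for $i\in S_t$, and $f_t(i)=i$ otherwise.

An internal learner supplies a positive distribution $z_t$ on $[m]$. Draw $K_t\sim z_t$ and an independent uniform sign $\sigma_t$. The challenger is $c_t=f_t(K_t)$. The played row and the signed reward are
$$I_t=\begin{cases}c_t,&\sigma_t=+1,\\ b_t,&\sigma_t=-1,\end{cases}\qquad Y_t=\sigma_tr_t\mathbf 1\{c_t\ne b_t\}.\tag{3}$$
The announced distribution $p_t$ is the resulting law of $I_t$. Both draws take place after the opponent's choice.

**Updating the records.** After round $t$, append observations as follows.

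| Record | Bound | Observation | Appended when |
|---|---|---|---|
| Entry $(i,j)$ | $U_{ij}$ | $r_t$ | $B_t=1,\ J_t=j,\ I_t=i$ |
| Comparison $(i,j)$ | $D_{ij}$ | $Y_t$ | $B_t=1,\ J_t=j,\ c_t=i$ |
| Leader $(i,h)$ | $P_{ih}$ | $r_t$ | $\sigma_t=-1,\ b_t=i,\ h\in S_t\cup\{0\}$ |

Thus leader record $(i,0)$ holds all rewards that row $i$ earns when the coin selects it as leader. Record $(i,h)$ holds those earned while row $h$ is suspended.

**Updating the internal learner.** Let $V_{t,i}$ count the rounds $s\le t$ with $c_s=i\ne b_s$. For positive distributions $z$ on $[m]$, set
$$F_t(z)=\sum_{s\le t}Y_s\frac{z(K_s)}{z_s(K_s)}+\sum_i\lambda_{t,i}\log z(i),\qquad\lambda_{t,i}=2+\sqrt{V_{t,i}/L}.\tag{4}$$
This function is strictly concave and tends to $-\infty$ at the boundary of the simplex. For $t\ge0$, let $z_{t+1}$ be its unique maximizer.

## 4 REGRET ANALYSIS

We first state what the records guarantee. One inequality then gives both the worst-case and strict-saddle bounds. The bound from revealed entries comes last and does not depend on how $z_t$ is chosen. Appendix A proves the two lemmas.

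**Means and confidence.** Given $\mathcal F_{t-1}$ and $J_t$, the variables $K_t,\sigma_t,B_t$ are independent. The pair $(K_t,\sigma_t)$ affects the reward only through $I_t$. This needs no extra assumption, since the learner could draw $I_t\sim p_t$ first and then sample the pair privately from its conditional law. Writing $y_t(i)=\frac12(A_{f_t(i)J_t}-A_{b_tJ_t})$, we have
$$\mathbb E[r_t\mid\mathcal F_{t-1},J_t,B_t,K_t,\sigma_t]=A_{I_tJ_t},\qquad\mathbb E[Y_t\mid\mathcal F_{t-1},J_t,B_t,K_t]=y_t(K_t).\tag{5}$$
We call these values the *means* of the observations $r_t$ and $Y_t$. Any bounded $Z_t$ determined by $\mathcal F_{t-1},J_t,B_t,K_t$ also satisfies
$$\mathbb E[Z_t\mathbf 1\{\sigma_t=-1\}]=\mathbb E[Z_t\mathbf 1\{\sigma_t=+1\}]=\tfrac12\mathbb EZ_t.\tag{6}$$

**Lemma 1** (Records)**.** *Let $\delta=1/(48T)$. There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold for every $\theta\in[-1,1]$ and every record, with successive means $\mu_1,\mu_2,\dots$*

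*(a) If every $\mu_l\ge\theta$, the bound of the record is always at least $\theta$.*

*(b) If the bound is at least $\theta$ just before the $k$th observation is appended, then $\sum_{l\le k}(\theta-\mu_l)\le3\sqrt{Lk}$.*

The entry and leader records of a maximin row have all their means at least $v$. Part (a) therefore gives
$$w_t\ge v\quad\text{for all }t,\text{ on }\mathcal G.\tag{7}$$
At a strict saddle, comparison record $(i_*,j_*)$ has means $\frac12(v-A_{b_tj_*})\ge0$, so $D_{i_*j_*}\ge0$ on $\mathcal G$. Row $i_*$ can thus be suspended only through a column $j\ne j_*$. For that column, $w_t>U_{i_*j}\ge A_{i_*j}\ge v+\beta$, again by (a). Hence
$$i_*\in S_t\ \Longrightarrow\ w_t\ge v+\beta,\quad\text{on }\mathcal G.\tag{8}$$

**Reward comparisons.** Fix a maximin row $a$. Let $N_i$ be the expected number of plays of row $i$, and put
$$X=\sum_{i\ne a}\sqrt{LN_i}.$$

**Lemma 2** (Internal learner)**.** $\ \mathbb E\sum_t\big(y_t(a)-Y_t\big)\le9X+2mL+2$.

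If there is a strict saddle, then $a=i_*$, and we set $o_t=\mathbf 1\{J_t\ne j_*\}$. Otherwise set $\beta=0$ and $o_t=0$. In both cases $A_{aJ_t}\ge v+\beta o_t$ and $v+\beta\le1$. Write $O=\mathbb E\sum_to_t$.

The leader records give two estimates:
$$\begin{aligned}
\tfrac12\,\mathbb E\sum_t\mathbf 1\{b_t\ne a\}\,(v-A_{b_tJ_t})&\le3X+2T\delta,\\
\tfrac12\,\mathbb E\sum_t\mathbf 1\{a\in S_t\}\,(v+\beta-A_{b_tJ_t})&\le3X+2T\delta.
\end{aligned}\tag{9}$$
To prove them, take $(h,\theta)=(0,v)$ for the first and $(h,\theta)=(a,v+\beta)$ for the second. By (6), the factor $\frac12$ may be replaced by $\mathbf 1\{\sigma_t=-1\}$ inside the sum. Since $a\in S_t$ implies $b_t\ne a$, the sum then runs over exactly the rounds of the leader records $(i,h)$ with $i\ne a$. On $\mathcal G$, each round of record $(i,h)$ has $P_{ih}\ge w_t\ge\theta$, by (1), (7) and (8). Lemma 1(b), applied to the last observation, bounds this record's contribution by $3\sqrt{Lk}$, where its length $k$ is at most the number of plays of $i$. Outside $\mathcal G$ the whole sum is at most $2T$. Jensen's inequality now gives (9).

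By (3) and (5), $\mathbb EA_{I_tJ_t}=\mathbb E[A_{b_tJ_t}+Y_t]$. Therefore
$$R_T+\frac\beta2O=\mathbb E\sum_t\Big[\tfrac12(v-A_{b_tJ_t})+\tfrac12\big(v+\beta o_t-A_{f_t(a)J_t}\big)+\big(y_t(a)-Y_t\big)\Big].$$
The first term in brackets is nonpositive when $b_t=a$. The second is nonpositive when $a\notin S_t$, and is at most $\frac12(v+\beta-A_{b_tJ_t})$ when $a\in S_t$. So (9) bounds the first two sums, and Lemma 2 bounds the third. Since $2+4T\delta\le mL$,
$$R_T+\frac\beta2O\le15X+3mL.\tag{10}$$

Cauchy–Schwarz gives $X\le\sqrt{mTL}$, because $\sum_iN_i=T$. If $T\ge mL$, then (10) yields $R_T\le18\sqrt{mTL}$. If $T<mL$, then $R_T\le2T\le2\sqrt{mTL}$. This proves the worst-case bound.

**The bound at a strict saddle.** Every round satisfies $\alpha_{I_t}\le v-A_{I_tJ_t}+2o_t$, where $\alpha_{i_*}=0$. Summing gives $\sum_i\alpha_iN_i\le R_T+2O$. By the arithmetic–geometric mean inequality,
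$$15X\le\sum_{i\ne i_*}\Big(\frac{\beta\alpha_iN_i}4+\frac{225L}{\beta\alpha_i}\Big)\le\frac\beta4R_T+\frac\beta2O+225LC_s.$$
On substitution in (10), the terms in $O$ cancel and leave
$$(1-\beta/4)R_T\le225LC_s+3mL.$$
Now $\alpha_i\beta\le(1+v)(1-v)\le1$, so $C_s\ge m-1\ge m/2$. Also $1-\beta/4\ge1/2$. Hence $R_T\le462LC_s$. Neither this argument nor the previous one restricts $q$.

**The bound from revealed entries.** Assume $q>0$ and $C_c>0$. Define the losses of the played row and of the leader by
$$d_t=(v-A_{I_tJ_t})_+,\qquad\ell_t=(v-A_{b_tJ_t})_+.$$
Call a revealed round *flagged* if $U_{I_tJ_t}<v$ at its start, and *unflagged* otherwise. Work on $\mathcal G$, and fix an entry $(i,j)$ with $\Delta=\Delta_{ij}>0$.

Suppose that this entry has an unflagged play, and that the last one supplies the $k$th observation of its entry record. Lemma 1(b) with $\theta=v$ gives $\Delta k\le3\sqrt{Lk}$, so $\Delta k\le9L/\Delta$. Summing over entries, the unflagged rounds have total loss at most $9LC_c$. Every revealed round with $\sigma_t=-1$ is unflagged, since $U_{b_tJ_t}\ge w_t\ge v$. In particular,
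$$\sum_tB_t\mathbf 1\{\sigma_t=-1\}\,\ell_t\le9LC_c.\tag{11}$$

A flagged play of $(i,j)$ must then have $c_t=i$, so it contributes to comparison record $(i,j)$. On that round $U_{ij}<v\le w_t$. A challenger is never suspended, so (2) forces $D_{ij}\ge0$. Suppose that the last flagged play supplies the $k$th observation of this record. Let $Q_{ij}$ be the set of rounds supplying the first $k$ observations, which includes every flagged play of $(i,j)$. If there is no flagged play, take $k=0$ and $Q_{ij}=\varnothing$.

The observation from a round $t\in Q_{ij}$ has mean $\frac12(A_{ij}-A_{b_tj})\le\frac12(\ell_t-\Delta)$. Lemma 1(b) with $\theta=0$ gives
$$\Delta k-\sum_{t\in Q_{ij}}\ell_t\le6\sqrt{Lk}\le\frac{\Delta k}2+\frac{18L}\Delta.$$
The flagged plays of $(i,j)$ therefore lose at most $\Delta k\le36L/\Delta+2\sum_{t\in Q_{ij}}\ell_t$. The sets $Q_{ij}$ are disjoint sets of revealed rounds. Adding flagged and unflagged losses gives
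$$\sum_tB_td_t\le45LC_c+2\sum_tB_t\ell_t.\tag{12}$$

Outside $\mathcal G$, the left sides of (11) and (12) are at most $2T$. Thus (6) and (11) give $\mathbb E\sum_tB_t\ell_t\le18LC_c+4T\delta$. Since $B_t$ is independent of $d_t$, taking expectations in (12) yields
$$qR_T\le q\,\mathbb E\sum_td_t=\mathbb E\sum_tB_td_t\le81LC_c+10T\delta\le82LC_c.$$
The last step uses $C_c\ge1/2$, which holds because every gap is at most two. This completes the proof of Theorem 1. ∎

## 5 CONCLUSION

Comparing a row with the current leader gives a test with both properties that the theorem needs. A saddle row is at least as good as every leader in the saddle column, so on the confidence event it is suspended only while the optimistic level is at least $v+\beta$. An entry below $v$ can go on escaping the test only if the leaders also lose in its column, and optimism bounds those losses. No lower estimate of any column's best payoff is required.

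Anonymous (2026) also proves a lower bound and gives an enhanced policy with $q^{-1/2}$ dependence on a two-row family. These are separate results that we have not treated. It would be interesting to know whether signed rewards also shorten the analysis of that enhancement.

## REFERENCES

Anonymous. Adaptive maximin learning with intermittent opponent observations. Submission to ICLR 2027, 2026.

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002a.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002b.

Kristjan Greenewald, Ambuj Tewari, Susan Murphy, and Predrag Klasnja. Action centered contextual bandits. In *Advances in Neural Information Processing Systems*, volume 30, 2017. arXiv:1711.03596.

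Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Shinji Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In *Conference on Learning Theory*, PMLR 134, pp. 2552–2583, 2021.

Shinji Ito, Haipeng Luo, Arnab Maiti, Taira Tsuchiya, and Yue Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. In *Conference on Learning Theory*, PMLR 336, pp. 3666–3692, 2026. arXiv:2602.06348.

Brendan O'Donoghue, Tor Lattimore, and Ian Osband. Matrix games with bandit feedback. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 161, pp. 279–289, 2021.

Chen-Yu Wei and Haipeng Luo. More adaptive algorithms for adversarial bandits. In *Conference on Learning Theory*, PMLR 75, pp. 1263–1291, 2018.

Yuheng Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

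Julian Zimmert and Yevgeny Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.

## A PROOFS OF THE LEMMAS

### A.1 PROOF OF LEMMA 1

Hoeffding's lemma (Hoeffding, 1963) states that a random variable $x\in[-1,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\eta(x-\mu)}\le e^{\eta^2/2}$ for all real $\eta$.

Fix a record and $k\in[T]$. Let $\kappa$ be the smaller of $k$ and the record's final length, and put $W=\sum_{l\le\kappa}(x_l-\mu_l)$. Whether round $t$ supplies one of these observations is determined by the conditioning variables in the relevant identity of (5). Applying Hoeffding's lemma conditionally in each round gives $\mathbb Ee^{\eta W-\eta^2\kappa/2}\le1$, and hence $\mathbb Ee^{\eta W}\le e^{\eta^2k/2}$. Markov's inequality with $\eta=\pm\sqrt{2L/k}$ gives $\Pr(|W|>\sqrt{2Lk})\le2e^{-L}$.

Let $\mathcal G$ be the event that
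$$\Big|\sum_{l\le k}(x_l-\mu_l)\Big|\le\sqrt{2Lk}\tag{A.1}$$
for every record and every length $k$ that it reaches. There are $2mn+m(m+1)\le2m^2(n+1)$ records. A union bound gives $\Pr(\mathcal G^c)\le4m^2(n+1)Te^{-L}\le\delta$.

By (A.1), the bound of a nonempty record is at least the average of its means. This proves (a). Under the hypothesis of (b),
$$(k-1)\theta\le\sum_{l<k}x_l+\sqrt{2L(k-1)}\le\sum_{l<k}\mu_l+\sqrt{8L(k-1)},$$
which is trivially true for $k=1$ as well. Since $\theta-\mu_k\le2$ and $L\ge4$, Cauchy–Schwarz gives
$$\sum_{l\le k}(\theta-\mu_l)\le\sqrt{8L(k-1)}+2\le\sqrt{(8L+4)k}\le3\sqrt{Lk}.\qquad∎$$

### A.2 PROOF OF LEMMA 2

We track the maximum of $F_t$. Put $\varphi(x)=x-1-\log x\ge0$. The gradient of $F_{t-1}$ at its interior maximizer $z_t$ is orthogonal to $z-z_t$ for every distribution $z$. Subtracting this zero linear term from $F_{t-1}(z)-F_{t-1}(z_t)$ gives
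$$F_{t-1}(z)=\max F_{t-1}-\sum_i\lambda_{t-1,i}\,\varphi\big(z(i)/z_t(i)\big).$$
The weights $\lambda_{t,i}$ are nondecreasing in $t$ and $\log z(i)\le0$, so $F_t(z)\le F_{t-1}(z)+Y_tz(K_t)/z_t(K_t)$. Keep only coordinate $K_t$ in the sum above, and write $\lambda=\lambda_{t-1,K_t}\ge2$. Then
$$\max F_t-\max F_{t-1}\le\sup_{x>0}\{Y_tx-\lambda\varphi(x)\}=-\lambda\log\Big(1-\frac{Y_t}\lambda\Big)\le Y_t+\frac{Y_t^2}\lambda.$$
Here the supremum is attained at $x=\lambda/(\lambda-Y_t)$, and $-\log(1-s)\le s+s^2$ for $|s|\le1/2$.

If $Y_t\ne0$, the counter of row $K_t$ increases in round $t$. At its $k$th increase, $\lambda=2+\sqrt{(k-1)/L}\ge\sqrt{k/L}$. Write $V_i=V_{T,i}$. Using $\max F_0\le0$ and $\sum_{k\le V}k^{-1/2}\le2\sqrt V$, we obtain
$$\max F_T\le\sum_tY_t+2\sum_i\sqrt{LV_i}.\tag{A.2}$$

Let $u$ be the mixture of the point mass at $a$ and the uniform distribution, with weights $1-1/T$ and $1/T$. Then $\log u(i)\ge-\log(mT)\ge-L$, so
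$$\max F_T\ge F_T(u)\ge\sum_tY_t\frac{u(K_t)}{z_t(K_t)}-2mL-\sum_i\sqrt{LV_i}.\tag{A.3}$$
The $t$th summand has expected absolute value at most one. By (5), its mean given $\mathcal F_{t-1}$ and $J_t$ is $\sum_iu(i)y_t(i)\ge y_t(a)-2/T$. Combining (A.2), (A.3) and Jensen's inequality gives
$$\mathbb E\sum_t\big(y_t(a)-Y_t\big)\le3\sum_i\sqrt{L\,\mathbb EV_i}+2mL+2.$$

The challenger and the leader are each selected with probability one half. By (6), $\mathbb EV_i\le2N_i$ for every $i$. Every round counted by $V_a$ has a leader other than $a$, so (6) also gives $\mathbb EV_a\le2\sum_{i\ne a}N_i$. Hence $\sum_i\sqrt{L\,\mathbb EV_i}\le2\sqrt2\,X$. Since $6\sqrt2\le9$, the lemma follows. ∎
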